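# Detailed balance and the boundary case of path coupling on graphs of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Markov chain on an $n$-vertex graph of bounded degree which updates one vertex at a time by a local rule, giving every spin a probability bounded away from 0. Suppose that path coupling shows only that the expected Hamming distance does not increase. We prove that such a chain mixes in $O(n\log n)$ steps if it is reversible. Without reversibility the mixing time is $O(n^2)$, and for each $\epsilon>0$ there is a degree bound under which it can exceed $n^{2-\epsilon}$. The result for reversible chains extends to hard constraints that can be repaired locally.

Molloy [17] studied two chains for which path coupling [3] only just works: the Glauber dynamics on $2\Delta$-colourings, and the Insert/Delete/Drag (IDD) chain of [10] on graphs of maximum degree 4. In both, the expected one-step change in Hamming distance is at most 0 but may equal 0, which by itself gives only polynomial mixing. He showed by a case analysis that a worst pair of states cannot stay worst for long, and deduced that both chains mix in $O(n\log n)$ steps.

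Which property of these chains is responsible? Neither that case analysis nor path coupling uses detailed balance, so one might expect every sufficiently noisy local chain to behave in the same way. We show that this is false by almost a factor of $n$, and that it becomes true, on every graph of bounded degree, once detailed balance is assumed.

Let $G$ have vertex set $V$, $|V|=n$, and maximum degree at most $\Delta$. Write $N[v]$ for the closed neighbourhood of $v$ and $H$ for Hamming distance. Let $\Sigma\subseteq\{1,\dots,q\}^V$ be a set in which any $x,y$ are joined by $H(x,y)$ single-vertex changes. A *local chain* has a transition matrix $P_v$ on $\Sigma$ for each vertex $v$, which reads and changes only the spins in $N[v]$. One step applies $P_v$ for a uniformly random $v$, so the transition matrix is $P=\frac1n\sum_vP_v$. The *mixing time* is the number of steps needed to come within total variation distance $\frac14$ of stationarity from the worst start. We also use continuous time, with each vertex updated at rate 1. The generator is $\mathcal L=\sum_v(P_v-I)$, and $Q_t=e^{t\mathcal L}$.

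Let $W$ denote the least expected Hamming distance over all couplings of two distributions, and put

$$d(x,y)=\sum_v\big[W(P_v(x,\cdot),P_v(y,\cdot))-H(x,y)\big].$$

Thus $d(x,y)/n$ is the best expected change in distance when both copies pick the same vertex. The chain has *drift at most $\delta$* if $d(x,y)\le\delta$ whenever $H(x,y)=1$. Path coupling then gives $d\le\delta H$ for all pairs. The chain is *$b$-soft* if $\Sigma=\{1,\dots,q\}^V$ and each $P_v$ changes only $v$, giving it each spin with probability at least $b$.

**Theorem 1** *Every $b$-soft chain with drift at most 0 mixes in $O(n^2/b)$ steps. For each $\epsilon>0$ there is a $\Delta$ such that, for infinitely many $n$, some monotone $\frac18$-soft chain with two spins, maximum degree at most $\Delta$ and drift at most 0 has mixing time at least $n^{2-\epsilon}$.*

For reversible chains we allow hard constraints and drags. A *move at $v$* is a transition $x\to x'\ne x$ with $P_v(x,x')>0$. It is *simple* if it changes only $v$. A local chain is *$(b,r)$-admissible* if there is a non-empty $\Omega\subseteq\Sigma$, closed under moves, with these properties.

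- **(A1)** Every move has probability at least $b$, and $P_v(x,x)\ge b$ for $x\in\Omega$. Any spin that a vertex takes in $\Sigma$ it also takes in $\Omega$.
- **(A2)** For $x\in\Sigma$, $y\in\Omega$ and $w\in V$, some sequence of simple moves leads from $x$ to a state with spin $y_w$ at $w$, using only vertices within distance $r$ of $w$ at which $x$ and $y$ differ.
- **(A3)** Either all moves are simple, or the following holds: $q=2$, no move changes more than two vertices, and for some $\beta$ the non-simple moves have total probability at most $\beta$ under each $P_v(x,\cdot)$, while each simple move has probability at least $\beta+b$.

Reversibility and mixing time then refer to the chain on $\Omega$, whose stationary distribution we call $\mu$.

**Theorem 2** *For all $\Delta,q,r$ and $b>0$ there is a $\delta>0$ such that every reversible $(b,r)$-admissible chain with drift at most $\delta$ satisfies*

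$$W(Q_1(x,\cdot),Q_1(y,\cdot))\le(1-\delta)H(x,y)\qquad\text{for all }x,y\in\Sigma.$$

*Such a chain mixes in $O(n\log n)$ steps, with a constant depending only on $\Delta,q,b,r$.*

Soft chains are admissible with $\Omega=\Sigma$. The Glauber dynamics with $q\ge\Delta+2$ colours is admissible with $\Omega$ the proper colourings; for (A2), first recolour the neighbours of $w$ that have colour $y_w$. IDD is admissible with $\Sigma=\Omega$ and $b=\beta=\frac18$. Hence both theorems of [17] follow from their one-step calculations alone.

Much more is now known about colourings and independent sets [5, 6]. What Theorem 2 adds is that it needs no information about the model beyond these hypotheses. For example, it covers the heat-bath dynamics of every Markov random field of bounded degree, with conditional probabilities bounded below, that meets the Dobrushin–Shlosman condition with equality.

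The general bounds that we know of for drift 0 are the polynomial ones of Bordewich and Dyer [2] and Münch and Salez [18]; the latter gives $O(n^3)$ for lazy soft chains. Dyer, Goldberg and Jerrum [8, 9] treat certain boundary cases of Dobrushin's condition. Multi-step couplings [5, 7, 12, 17] give $O(n\log n)$ once an escape from the worst case has been found in the model at hand. The route from couplings to optimal mixing through spectral independence [1, 6] assumes strict contraction.

Reversibility alone is not enough. The heat-bath dynamics on non-decreasing binary sequences has drift 0 and violates (A2); its interface performs a random walk, and it needs $\Theta(n^3)$ steps. The critical Ising model on the complete graph has drift at most 0 and needs $\Theta(n^{3/2})$ steps [15]. Our $\delta$ is effective but tiny, and we do not treat larger block moves or other metrics.

Both proofs concern the same situation, in which a sum of spins is almost conserved in expectation. In Section 1 we build a chain in which such a sum leaks away extremely slowly. We follow one marked vertex, in the spirit of a second-class particle or the Helffer–Sjöstrand representation [13]. In Section 2 we show that, under detailed balance, such a sum would let us raise a bounded observable again and again while staying close to equilibrium. Driving a system through a family of Gibbs states is an idea that appears, for another purpose, in [14]. Lipschitz bounds for logarithms of densities are used under a stronger curvature assumption in [4].

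We write $x^{v,s}$ for $x$ with the spin at $v$ set to $s$, and $D(x,y)$ for the set of vertices where $x,y$ differ.

# 1 Irreversible chains

In this section we prove Theorem 1, starting with the construction. Fix an integer $a>1/\epsilon$. We will choose a large even constant $K=K(a)$, and let $\ell$ tend to infinity through multiples of 4.

Let $\mathbb T$ be the complete binary tree of depth $\ell$, with the root regarded as its own parent (but not its own child). Let $\Gamma=\{1,\dots,16\}^{a\ell}$. The 16 *successors* of a word are obtained by deleting its first letter and appending any letter. For each $(\tau,w)\in\mathbb T\times\Gamma$ we take a *block* of $K$ vertices, so $n=K|\mathbb T||\Gamma|$.

For $B=(\tau,w)$, let $\mathrm{In}(B)$ be the 16 blocks $(\tau',w')$ with $\tau'$ the parent of $\tau$ and $w'$ a successor of $w$. Define $\mathrm{Out}(B)$ in the same way with $\tau'$ a child of $\tau$. It has 32 members, unless $\tau$ is a leaf, when it is empty.

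The spins are $\pm1$, and $S_B(x)$ is the sum of the spins in $B$. Let $\varphi(s)$ be $s$ truncated to $[-K/8,K/8]$, and let $\psi(s)=s-\varphi(s)$. Both functions are odd and non-decreasing. An update sets $v\in B'$ to $+1$ with probability $p_v=(1+h_v)/2$, where

$$h_v=\frac1{16K}\sum_{B:\,B'\in\mathrm{In}(B)}\varphi(S_B)+\frac1{32K}\sum_{B:\,B'\in\mathrm{Out}(B)}\psi(S_B).$$

So each block passes its sum towards the root, except for an overflow which goes towards the leaves.

We have $|h_v|\le\frac38$ at the root and $|h_v|\le\frac14+\frac7{16}$ elsewhere. Thus the chain is monotone and $\frac18$-soft, and it is local for a graph of maximum degree at most $96K$.

Write $\nabla_uf(x)=f(x^{u,+})-f(x^{u,-})$. Suppose $u\in B$ and $x_u=-1$, and put

$$\theta=\tfrac12\big[\psi(S_B(x)+2)-\psi(S_B(x))\big]\in[0,1].$$

Then $\nabla_up_v(x)$ equals $(1-\theta)/(16K)$ on the blocks of $\mathrm{In}(B)$, equals $\theta/(32K)$ on the blocks of $\mathrm{Out}(B)$, and vanishes elsewhere. Hence $d(x,x^{u,+})=\sum_v\nabla_up_v(x)-1\le0$, so the drift is at most 0. Note also that

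$$\theta=0\quad\text{unless}\quad|S_B(x)|>K/8-2.\tag{1}$$

The *marked process* $(u_t,Z_t)$ consists of a state $Z_t$ and a marked vertex $u_t$ whose spin is held at $-1$. The other vertices are updated as usual. At the times $t_1<t_2<\cdots$ of an independent Poisson process of rate 1, the mark jumps from its vertex $u$ to $v$ with probability $\nabla_up_v(Z)$. We then set $u$ to $+1$ and afterwards $v$ to $-1$. With the remaining probability the mark dies, and $Z$ continues as an ordinary copy of the chain.

Thus a jump is *inward* with probability $1-\theta$ and *outward* with probability $\theta$, and the mark dies exactly when it jumps outward from a leaf.

**Claim 3** *If the marked process starts at $(u,x)$, then for every function $f$,*

$$\nabla_uQ_tf(x)=\mathbf{Exp}\big[\nabla_{u_t}f(Z_t);\ \text{the mark is alive at time }t\big].$$

**Proof** We have $P_vf(x)=f(x^{v,-})+p_v(x)\nabla_vf(x)$. Therefore $\nabla_uP_uf=\nabla_up_u\,\nabla_uf$, and for $v\ne u$ and $x_u=-1$,

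$$\nabla_uP_vf(x)=P_v(\nabla_uf)(x)+\nabla_up_v(x)\,\nabla_vf(x^{u,+}).$$

Summing over $v$ gives

$$\nabla_u\mathcal Lf(x)=\sum_{v\ne u}(P_v-I)(\nabla_uf)(x)+\sum_v\nabla_up_v(x)\,\nabla_vf(x^{u,+})-\nabla_uf(x).$$

The right side is the generator of the marked process, killed when the mark dies, applied to $(u,x)\mapsto\nabla_uf(x)$. So the two sides of the claim solve the same linear differential equation with the same initial value. $\square$

Set $T=|\Gamma|/(\ell|\mathbb T|)$. From now on, the marked process starts from a state $x$ in which every block has sum 0, with the mark $u$ in a block at the root. The main lemma is:

**Lemma 4** *If $K$ is large enough in terms of $a$, then the mark is alive at time $T$ with probability tending to 1 as $\ell\to\infty$.*

**Proof of Theorem 1** For the upper bound, pick the same vertex in both copies and couple the updates maximally. When $H=k$, the distance falls by 1 with probability $p_-\ge bk/n$ and rises by 1 with probability $p_+\le p_-$. Define $F(0)=0$ and $F(k)-F(k-1)=\sum_{j=k}^n1/j$, so that $F(n)=n$. While $k>0$, the expected change in $F(H)$ is at most $-p_-/k\le-b/n$. So the copies meet in expected time at most $n^2/b$.

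For the lower bound, apply Claim 3 to the sum $S$ of all spins. By Lemma 4, $\nabla_uQ_TS(x)\ge1$ for large $\ell$. Since $|S|\le n$, the distributions $Q_T(x,\cdot)$ and $Q_T(x^{u,+},\cdot)$ are at total variation distance at least $1/(2n)$.

If the mixing time is $t_{\rm mix}$, then any two starts are within $2^{-\lfloor j/t_{\rm mix}\rfloor}$ after $j$ steps [16]. The number of steps made by time $T$ is Poisson with mean $nT$, so

$$\frac1{2n}\le e^{-nT/8}+2^{-\lfloor nT/(2t_{\rm mix})\rfloor}.$$

Thus $t_{\rm mix}$ is at least a constant multiple of $nT/\log n$. Finally $|\mathbb T|\le2n^{1/(4a)}$, so $T=n/(K\ell|\mathbb T|^2)\ge n^{1-1/a}$ for large $\ell$. $\square$

To prove Lemma 4 we must show that overflow is rare along the path of the mark. The next estimate holds whatever the other spins do, because they cannot affect the word coordinate of the mark.

**Claim 5** *For every block $B$, state $z$ and $t\ge0$,*

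$$\max_u|\nabla_uQ_tS_B(z)|\le2\Big(e^{-t/2}+\frac1{|\Gamma|}\Big),\qquad\Big(\sum_u|\nabla_uQ_tS_B(z)|^2\Big)^{1/2}\le2\sqrt K\Big(e^{-t/2}+\sqrt{|\mathbb T|/|\Gamma|}\Big).$$

**Proof** By Claim 3, $\nabla_uQ_tS_B(z)$ is twice the probability that a mark started at $u$ is in $B$ at time $t$. Each jump appends an independent uniform letter to its word and moves it at most one step in $\mathbb T$. Let $\Pi$ be the transition matrix of the walk to a uniform successor. The probability is then at most

$$\sum_{j\ge0}\frac{e^{-t}t^j}{j!}\,\pi_j(u),\qquad\text{where}\quad\pi_j(u)=\Pi^j(w_u,w_B)\,\mathbf 1[\mathrm{dist}(\tau_u,\tau_B)\le j].$$

The matrix $\Pi^j$ is doubly stochastic, with entries at most $16^{-j}+1/|\Gamma|$. This gives the first bound. It also gives

$$\sum_u\pi_j(u)^2\le K\min(4^j,|\mathbb T|)\,(16^{-j}+1/|\Gamma|)\le K(4^{-j}+|\mathbb T|/|\Gamma|).$$

The second bound follows from the triangle inequality for the Euclidean norm. $\square$

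We use Bernstein's inequality for martingales in the following form; see [11, Lemma 2.1].

**Fact 6** *If a martingale starts at 0, has jumps at most $A$ in absolute value, and has predictable quadratic variation at most $\sigma^2$ at time $T$, then its value at time $T$ is at least $\lambda>0$ with probability at most $\exp(-\lambda^2/(2\sigma^2+2A\lambda))$.*

Choose $\zeta>0$ with $2\cdot16^a\zeta^{1/4}<1$. Call the sequence of jump times in $[0,T]$ *good* if:

- no interval of length 1 contains more than $\ell$ of them; and
- among any $\ell$ consecutive ones, at most $\ell/4$ have $t_j-t_{j-1}<\zeta$, where $t_0=0$.

The first condition fails with probability at most $(T+1)2^\ell/\ell!$. When it holds there are at most $\ell(T+1)\le|\Gamma|$ jumps, so only the second fails with probability at most $|\Gamma|2^\ell\zeta^{\ell/4}$. Both bounds tend to 0. We now condition on a good sequence.

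**Lemma 7** *There are $c,K_0>0$, depending only on $\zeta$, such that the following holds for $K\ge K_0$. Let $k=\ell/4$, and let $s_1<\dots<s_k$ be chosen from $\ell$ consecutive jump times in $[0,T]$, with gaps at least $\zeta$. Then for any fixed blocks $B_i$ and signs $\sigma_i$,*

$$\mathbf{Pr}\Big(\sum_{i=1}^k\sigma_iS_{B_i}(Z_{s_i-})\ge\frac{Kk}{16}\Big)\le e^{-cKk}.$$

**Proof** Implied constants in this proof depend only on $\zeta$. Put

$$F_t=\sum_{i:\,s_i>t}\sigma_iQ_{s_i-t}S_{B_i},\qquad\Phi_t=F_t(Z_t)+\sum_{i:\,s_i\le t}\sigma_iS_{B_i}(Z_{s_i-}).$$

The sum in the lemma is $\Phi_T$. The chain commutes with reversing all spins and with permuting vertices inside blocks. Since $-x$ is such a permutation of $x$, we have $Q_tS_B(x)=0$ for all $t$ and $B$. Hence $\Phi_0=0$.

Let $\rho(t)=\sum_{i:\,s_i>t}e^{-(s_i-t)/2}$. Then $\rho=O(1)$ and $\int_0^T\rho\le2k$. By Claim 5, at every state,

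$$|\nabla_vF_t|\le2\rho(t)+\frac{2k}{|\Gamma|},\qquad\sum_v|\nabla_vF_t|^2\le8K\Big(\rho(t)^2+\frac{k^2}{\ell T}\Big).\tag{2}$$

Between jump times, $\partial_tF_t=-\mathcal LF_t$, while $Z$ has generator $\mathcal L$ with the update of the marked vertex removed. So $\Phi_t$ is the sum of a martingale, formed by the compensated ordinary updates, and two error terms.

The first error comes from the removed update. By (2) it is at most $\int_0^T(2\rho+2k/|\Gamma|)\,dt\le6k$.

The second comes from the at most two spins changed at each jump. It is at most $\sum_j(4\rho(t_j)+4k/|\Gamma|)$, a sum of at most $|\Gamma|$ terms. Now $\rho$ vanishes from time $s_k$ on, and at most $\ell$ jumps lie in $[s_1,s_k)$. For $t<s_1$ we have $\rho(t)=O(e^{-(s_1-t)/2})$, and each unit interval holds at most $\ell$ jumps. So the second error is $O(\ell)=O(k)$.

For large $K$ the two errors total at most $Kk/32$. By (2), the martingale has jumps $O(1)$ and predictable quadratic variation $O(Kk)$. Fact 6 with $\lambda=Kk/32$ finishes the proof. $\square$

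**Proof of Lemma 4** Suppose that the mark dies by time $T$. After its last visit to the root, its outward jumps outnumber its inward jumps by $\ell+1$. Divide these jumps into runs of length $\ell$ and a shorter remainder. Some full run has more than $\ell/2$ outward jumps.

Since the sequence is good, $k=\ell/4$ of those outward jumps are separated by gaps of at least $\zeta$. By (1), if $K\ge32$, the block holding the mark just before each of them has $|S_B|\ge K/16$. So the event of Lemma 7 occurs for some choice of times, blocks and signs.

There are at most $|\Gamma|$ choices for the run, $|\mathbb T||\Gamma|48^\ell$ for the blocks that the mark visits during it, and $4^\ell$ for the selected jumps and their signs. The product is at most $e^{C\ell}$, with $C$ depending on $a$ but not on $K$. Take $K>4C/c$ and apply the union bound. $\square$

# 2 Reversible chains

In this section we prove Theorem 2. Constants depend only on $\Delta,q,b,r$ unless we say otherwise.

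For each $v$ and each pair of spin patterns on $N[v]$, fix an optimal coupling of the two updates. Two copies $X,Y$ are coupled by using the same clocks and these couplings. Call $v$ *near* a pair $(x,y)$ if $N[v]$ meets $D(x,y)$, and *far* otherwise. At most $(\Delta+1)H(x,y)$ vertices are near, and at a far vertex both copies do the same thing. Given $0<\gamma\le b/q$, an outcome of a coupled update is *likely* if its probability is at least $\gamma$.

Fix a vertex $o$, and let $\Lambda_j$ be the ball of radius $j$ around it. Put $k=2r+2$ and $L=(\Delta+1)^k\ge|\Lambda_k|$. For an integer $R\ge k$, an *$(R,\gamma)$-obstruction at $o$* consists of a set $\mathcal S\subseteq\Omega^2$ of pairs with $D\subseteq\Lambda_R$, a function of the form $M(x)=\sum_v\mathbf 1[x_v\in A_v]$, and spins $a^-\ne a^+$ and $s$, such that:

- **(S1)** Every likely outcome from a pair in $\mathcal S$ is in $\mathcal S$, provided it has $D\subseteq\Lambda_R$.
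- **(S2)** Every $(x,y)\in\mathcal S$ has $M(y)-M(x)=H(x,y)$ and $d(x,y)\ge-\gamma$.
- **(S3)** Every $y\in\Omega$ with $y_o=a^+$ is the second member of a pair in $\mathcal S$ with $o\in D\subseteq\Lambda_k$. Every $x\in\Omega$ with $x_o=a^-$ is the first member of such a pair.
- **(S4)** Every $z\in\Omega$ agrees outside $\Lambda_k$ with both members of some $(x,y)\in\mathcal S$ for which $x_o=a^-$, $y_o=a^+$, $P_o(x,x^{o,s})>0$ and $P_o(y,y^{o,s})>0$.

The first of our two lemmas says what must happen if the argument of [17] fails. It does not use reversibility.

**Lemma 8** *For all $R,\gamma$ there is a $\delta\in(0,\gamma]$, depending only on $R,\gamma,\Delta,q,b,r$, with the following property. Suppose that an admissible chain has drift at most $\delta$, that $x^0,y^0\in\Sigma$ differ only at $o$, and that $W(Q_1(x^0,\cdot),Q_1(y^0,\cdot))>1-\delta$. Then there is an $(R,\gamma)$-obstruction at $o$.*

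For a positive distribution $\nu$ on $\Omega$, let $\|\nu\|$ be the Lipschitz constant of $\log(\nu/\mu)$ with respect to $H$. Given an obstruction, put $g(x)=\mathbf 1[x_o=a^+]-\mathbf 1[x_o=a^-]$.

**Lemma 9** *There are constants $c,\kappa,\eta_0\in(0,1)$ and $C$ with the following property. Suppose that a reversible admissible chain has drift at most $\gamma$ and has an $(R,\gamma)$-obstruction, and let $\max(\gamma,C/R)\le\eta\le\eta_0$. Then for each $\nu$ with $\|\nu\|\le\kappa\eta$ there is a $\nu'$ with $\|\nu'\|\le3\eta$ and $\nu'(g)\ge\nu(g)+c$.*

The point is that the gain $c$ does not depend on the scale $\eta$.

**Proof of Theorem 2** Let $J=\lceil3/c\rceil$ and $\eta_j=\eta_0(\kappa/3)^{J-j}$ for $1\le j\le J$. Take $\gamma=\min(\eta_1,b/q)$ and $R\ge\max(k,C/\eta_1)$, and take $\delta$ from Lemma 8.

If there were an obstruction, we could start from $\nu=\mu$ and apply Lemma 9 with $\eta_1,\dots,\eta_J$ in turn, because $3\eta_j=\kappa\eta_{j+1}$. This would raise the mean of $g$ by at least 3, although $|g|\le1$. So by Lemma 8 the stated contraction holds for pairs at distance 1, and hence for all pairs.

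It follows that $Q_t(x,\cdot)$ is within $\frac18$ of $\mu$ in total variation for $t=\lceil\delta^{-1}\log(8n)\rceil$. To pass to discrete time, write $P=\frac b2I+(1-\frac b2)P'$ on $\Omega$, where $P'$ is stochastic by (A1). Then $P^m$ is a binomial mixture of powers of $P'$, so $P^m(x,\cdot)$ and $P^{m+1}(x,\cdot)$ are within $O(m^{-1/2})$.

We have $Q_t=\mathbf{Exp}(P^N)$ with $N$ Poisson of mean $nt$, and $\mathbf{Exp}|N-nt|\le\sqrt{nt}$. So $P^{m+nt}(x,\cdot)$ is within $O(\sqrt{nt/m})$ of $Q_tP^m(x,\cdot)$. This is at most $\frac18$ for some $m=O(nt)$. $\square$

To prove Lemma 8 we need a way to guide the coupling. If $y\to y'$ is a simple move at $v$, then any pair $(x,y)$ has a likely outcome $(x',y')$ in which $x'$ agrees with $x$ away from $v$. Indeed, by (A1) and (A3), the at most $q$ outcomes of this form have total probability at least $b$.

So, given $z\in\Omega$ and a set of vertices $A$, repeated use of (A2) lets us *steer $Y$ to $z$ on $A$* through likely outcomes. The only vertices updated or changed, in either copy, are those within distance $r$ of $A$ at which $Y$ initially differs from $z$. We can steer $X$ in the same way.

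**Proof of Lemma 8** Put $R'=R+r+3$ and $R''=R'+r+1$.

*Step 1: entering $\Omega$.* By (A1) and (A2), there are $x^*,y^1\in\Omega$ which agree outside $\Lambda_r$ and have $x^*_o=x^0_o$ and $y^1_o=y^0_o$. Starting from $(x^0,y^0)$, steer $X$ to $x^*$ on $\Lambda_{R'+1}\setminus\Lambda_{r+1}$. This uses only far vertices of $\Lambda_{R''}$. Next steer $X$ to $x^*$ on $\Lambda_{r+1}$, and then $Y$ to $y^1$ on $\Lambda_{r+1}$. These two stages use only $\Lambda_{r+1}\setminus\{o\}$.

The moves of $X$ in the last stage can also be made from $x^*$, and lead to some $x^1\in\Omega$. The pair we have reached therefore coincides with $(x^1,y^1)$ on $\Lambda_{R'+1}$, and $o\in D(x^1,y^1)\subseteq\Lambda_{r+1}$. Its two members agree outside $\Lambda_{R'+1}$. Write $\hat x$ for the result of giving $x$ these common spins outside $\Lambda_{R'+1}$.

*Step 2: no reachable pair loses distance.* Let $\mathcal R\subseteq\Omega^2$ be the set of pairs reachable from $(x^1,y^1)$ by likely outcomes at vertices of $\Lambda_{R'}$ that change nothing outside $\Lambda_{R'}$. For $(x,y)\in\mathcal R$, some sequence of likely outcomes at vertices of $\Lambda_{R''}$ leads from $(x^0,y^0)$ to $(\hat x,\hat y)$. A shortest one has length at most $q^{2|\Lambda_{R''+1}|}$.

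Run the coupling from $(x^0,y^0)$. Let $E_{x,y}$ be the event that this sequence occurs during $[0,\frac12]$ and that there are no other updates in $\Lambda_{R''+2}$ during $[0,1]$. Then $\mathbf{Pr}(E_{x,y})\ge p$, where $p>0$ depends only on $R,\gamma$ and the constants. Set $\delta=\gamma p/12$.

On $E_{x,y}$ the copies agree outside $\Lambda_{R''+1}$, and the updates that change those spins do not read $\Lambda_{R''+1}$. So the conditional law of those spins at time 1 is the same for all $(x,y)\in\mathcal R$.

By Kantorovich duality there is a 1-Lipschitz $f$ with $\mathbf{Exp}(f(Y_1)-f(X_1))>1-\delta$. Write $H_t=H(X_t,Y_t)$, so that $\mathbf{Exp}\,H_1>1-\delta$. Since $\frac{d}{dt}\mathbf{Exp}\,H_t=\mathbf{Exp}\,d(X_t,Y_t)\le\delta\,\mathbf{Exp}\,H_t$, we also have $\mathbf{Exp}\,H_t\le e^{\delta t}$. Therefore the non-negative variables

$$H_1-f(Y_1)+f(X_1)\qquad\text{and}\qquad\int_0^1\big(\delta H_t-d(X_t,Y_t)\big)\,dt$$

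both have mean at most $e^\delta-1+\delta\le3\delta$.

Let $F(x)$ be the mean of $f$ when the spins in $\Lambda_{R''+1}$ are those of $\hat x$ and the rest have the common law above. Then $F$ is 1-Lipschitz on the states occurring in $\mathcal R$. Restricting the two means to $E_{x,y}$ shows that every $(x,y)\in\mathcal R$ satisfies

$$F(y)-F(x)\ge H(x,y)-\tfrac14,\qquad\text{and}\qquad d(x,y)\ge-\gamma\ \text{ if }D(x,y)\subseteq\Lambda_R.\tag{3}$$

For the second inequality we used that $d(x,y)$ then depends only on the spins in $\Lambda_{R+2}$.

*Step 3: the function $M$.* We first observe that

$$\text{no two pairs }(x,y),(y,z)\in\mathcal R\text{ differ at a common vertex.}\tag{4}$$

Otherwise (3) would give $F(z)-F(x)>H(x,y)+H(y,z)-1\ge H(x,z)$.

Let $A_v=\{y_v:(x,y)\in\mathcal R,\ x_v\ne y_v\}$. Suppose that $(x,y)\in\mathcal R$ differs at $v$ and that $x_v\in A_v$. Take $(x',y')\in\mathcal R$ differing at $v$ with $y'_v=x_v$, and steer $y'$ to $x$ on $V$. This uses only $\Lambda_{R'}\setminus\{v\}$, so it ends at a pair $(x'',x)\in\mathcal R$ which still differs at $v$. That contradicts (4). Hence $M(y)-M(x)=H(x,y)$ throughout $\mathcal R$.

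*Step 4: the set $\mathcal S$.* Let $\mathcal S$ consist of the pairs in $\Omega^2$ with $D\subseteq\Lambda_R$ that have a *witness*: a pair in $\mathcal R$, also with $D\subseteq\Lambda_R$, which coincides with them on $\Lambda_{R+3}$. Then (S2) follows from (3) and Step 3.

For (S1), let $(x',y')$ be a likely outcome at $v$ with $D\subseteq\Lambda_R$. If $v\in\Lambda_{R+2}$, the witness can make the same transition. Otherwise nothing in $\Lambda_{R+1}$ has changed, and we steer the first member of the witness to $x'$ on $\Lambda_{R+3}$. This uses only vertices of $\Lambda_{R'}\setminus\Lambda_{R+1}$. These are far, so we obtain a witness for $(x',y')$.

*Step 5: the spins at $o$.* From $(x^1,y^1)$, steer the second member to $x^1$. Only $\Lambda_{r+1}$ is used, so every pair on the way lies in both $\mathcal R$ and $\mathcal S$. By (4), the last pair agrees at $o$. So some pair $(x^2,y^2)$ on the way has spins $a^-\ne a^+$ at $o$, and the next update gives both copies the same spin $s$ there.

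Given $z\in\Omega$, start from $(x^2,y^2)$ and steer the second member to $z$ on $V\setminus\Lambda_k$. This avoids $\Lambda_{r+2}$, so it uses only far vertices and leaves $N[o]$ unchanged. By (S1) the result is in $\mathcal S$, which proves (S4).

If $z_o=a^+$, continue by steering the second member to $z$ on $\Lambda_k$. If $z_o=a^-$, steer the first member instead. Only $\Lambda_k\setminus\{o\}$ is used, which proves (S3). $\square$

**Proof of Lemma 9** We bias the chain slightly towards larger $M$, and run it for a time of order $1/\eta$. Give the transition $x\to x'$ the rate

$$c_\eta(x,x')=\sum_vP_v(x,x')\,e^{\eta(M(x')-M(x))/2}.$$

These rates satisfy detailed balance for $\mu e^{\eta M}$. Let $\nu_t$ be the law at time $t$ when the start has law $\nu$, and define $U=U_t$ by $\nu_t=e^{-U}\mu e^{\eta M}$. By detailed balance, $\partial_tU=\sum_vI_v$, where

$$I_v(x)=\sum_{x'}P_v(x,x')\,e^{\eta(M(x')-M(x))/2}\big(1-e^{U(x)-U(x')}\big).$$

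Let $C_0$ be a large constant and $\kappa\le1/(21L)$ a small one. Put

$$T=\frac{\kappa}{C_0\eta},\qquad\alpha_t=2\kappa+C_0\eta t,\qquad\omega_t(u)=e^{C_0t+\mathrm{dist}(o,u)-R},\qquad\Psi_t(x,y)=\sum_{u\in D(x,y)}\omega_t(u).$$

We claim that for $0\le t\le T$ and $x\ne y$,

$$U(y)-U(x)<\eta(1+\alpha_t)H(x,y)\qquad\text{if }x,y\in\Omega,\tag{5}$$

$$U(y)-U(x)>\eta(1-\alpha_t)H(x,y)-\eta\Psi_t(x,y)\qquad\text{if }(x,y)\in\mathcal S.\tag{6}$$

Both hold at time 0, by (S2) and because $M$ is 1-Lipschitz and $\|\nu\|\le\kappa\eta$. Suppose that equality first occurs at time $t\le T$, for a pair $(x,y)$. At that time all the inequalities hold weakly. In particular $U$ is $2\eta$-Lipschitz, since $\alpha_t\le3\kappa$. So $I_v=P_vU-U+O(\eta^2)$, and

$$I_v(y)-I_v(x)=\mathbf{Exp}(\xi_v)+O(\eta^2),\qquad\xi_v=\big(U(y')-U(x')\big)-\big(U(y)-U(x)\big),\tag{7}$$

where $(x',y')$ is the outcome of the coupled update at $v$.

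We use (7) only for near vertices. At a far vertex the copies make the same moves with the same bias factors. So $I_v(y)-I_v(x)$ is a sum of terms, one for each move, having the same sign as the corresponding $\xi_v$. In the two cases below, implied constants do not depend on $C_0$ or $\kappa$.

*Case 1: equality in (5).* Every outcome has $\xi_v\le\eta(1+\alpha_t)(H(x',y')-H(x,y))$. So far vertices contribute at most 0, and

$$\partial_t\big(U(y)-U(x)\big)\le\eta(1+\alpha_t)\,d(x,y)+O(\eta^2)H\le O(\eta^2)H,$$

where we used $d\le\gamma H\le\eta H$. The right side of (5) has derivative $C_0\eta^2H$, which is strictly larger if $C_0$ is large. This is impossible at a first time of equality.

*Case 2: equality in (6).* A move at a far vertex is likely and leaves $D$ unchanged. By (S1) it has $\xi_v\ge0$, so far vertices contribute at least 0.

At a near vertex we always have $|\xi_v|\le8\eta$ and $|H(x',y')-H(x,y)|\le4$. Using (6) for the outcomes in $\mathcal S$, we get

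$$\xi_v\ge\eta(1-\alpha_t)\big(H(x',y')-H(x,y)\big)-\eta\sum_{u\in N[v]}\omega_t(u)-12\eta\,\mathbf 1[(x',y')\notin\mathcal S].$$

Take expectations and sum over the near vertices. The first term gives at least $-\eta\gamma$, by (S2). The second gives at least $-e^2(\Delta+1)^2\eta\Psi_t$.

For the third term, (S1) leaves two ways out of $\mathcal S$. The unlikely outcomes at $v$ have total probability at most $q^{2\Delta+2}\gamma$. A disagreement can appear outside $\Lambda_R$ only if $N[v]$ contains some $u\in D$ with $\mathrm{dist}(o,u)\ge R-1$. Such a $u$ has $\omega_t(u)\ge1/e$, so there are at most $e(\Delta+1)\Psi_t$ such vertices $v$. Altogether,

$$\partial_t\big(U(y)-U(x)\big)\ge-O(\eta^2)H-O(\eta)\Psi_t.$$

The right side of (6) has derivative $-C_0\eta^2H-C_0\eta\Psi_t$, which is strictly smaller if $C_0$ is large. This is again impossible, so (5) and (6) hold.

By (5), $\|\nu_t\|\le3\eta$ for $t\le T$. If $D\subseteq\Lambda_k$ then $\Psi_t\le Le^{\kappa/\eta+k-C/\eta}$, which is at most $\kappa$ once $C$ is large in terms of $\kappa$. Hence

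$$\begin{aligned}U(y)-U(x)&\le\eta\,(H(x,y)+3\kappa L)&&\text{if }H(x,y)\le L,\\U(y)-U(x)&\ge\eta\,(H(x,y)-4\kappa L)&&\text{if }(x,y)\in\mathcal S\text{ and }D\subseteq\Lambda_k.\end{aligned}\tag{8}$$

It remains to show that $\nu_t(g)$ grows at a rate of order $\eta$. Detailed balance gives

$$\frac d{dt}\nu_t(g)=\sum_{y_o=a^+\ne y'_o}\nu_t(y)c_\eta(y,y')\big[e^{U(y)-U(y')}-1\big]+\sum_{x_o=a^-\ne x'_o}\nu_t(x)c_\eta(x,x')\big[1-e^{U(x)-U(x')}\big].\tag{9}$$

First we bound the negative terms. For a move $y\to y'$ in the first sum, take the partner $x$ of $y$ given by (S3). Either the move changes only $o$, where $x$ and $y$ already differ, or $q=2$ and it removes the disagreement at $o$ while changing one other vertex. In both cases $H(x,y')\le H(x,y)$, so (8) gives $U(y)-U(y')\ge-7\kappa L\eta$. In the same way, $U(x')-U(x)\ge-7\kappa L\eta$ in the second sum.

For small $\eta_0$, every bracket in (9) is therefore at least $-14\kappa L\eta$, and the moves from any state that change $o$ have total rate at most $2(\Delta+1)$. So the negative terms total at least $-28(\Delta+1)\kappa L\eta$.

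Next we find positive terms. Given $z\in\Omega$, take $(x,y)$ from (S4). Since $H(x^{o,s},y^{o,s})=H(x,y)-1$, (8) gives

$$\big[U(y)-U(y^{o,s})\big]+\big[U(x^{o,s})-U(x)\big]\ge\eta(1-7\kappa L)\ge\tfrac23\eta.$$

One of the two differences is at least $\eta/3$. It comes from a genuine move, whose rate is at least $b/2$. So for some $z'\in\{x,y\}$, a move out of $z'$ contributes at least $\nu_t(z')b\eta/8$ to (9).

By (A2), $z$ and $z'$ are joined by at most $q^L$ simple moves. By detailed balance, each multiplies $\mu$ by at least $b/(\Delta+1)$. Since $\|\nu_t\|\le3$,

$$\nu_t(z')\ge e^{-3L}\big(b/(\Delta+1)\big)^{q^L}\nu_t(z).$$

Each $z'$ arises from at most $q^L$ states $z$. Summing over $z$, the positive terms of (9) total at least $c_0\eta$, for a constant $c_0\in(0,1)$ that does not depend on $\kappa$.

Choose $\kappa$ so that $28(\Delta+1)\kappa L\le c_0/2$. Then $\nu_T(g)-\nu(g)\ge c_0\eta T/2=c_0\kappa/(2C_0)$. We take $\nu'=\nu_T$ and $c=c_0\kappa/(2C_0)$. $\square$
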